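\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hS}{\widehat S}
\newcommand{\hT}{\widehat T}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Game of Many Random Variables:\\ When Three Competitors Suffice for Full Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ senders has a product whose quality is the sum of $K$ independent attributes in $[0,1]$, and designs a separate test of each attribute. The highest posterior expected quality wins. With one binary attribute this is the game of Hulko and Whitmeyer, where full disclosure is reached only as $n\to\infty$. We show that with many attributes three senders can be enough. Fix $n\ge3$, and let the priors have densities of uniformly bounded variation. If $K$ is large and expected qualities differ by at most a small multiple of $\sqrt K$, then exact full disclosure is the unique equilibrium, even among coarse correlated equilibria. If the priors merely have variances bounded below, only $O(\log K)$ of the variance is concealed. With two senders and identically distributed attributes, equilibrium tests instead converge on average to an explicit upper-censorship rule. We also determine exactly which rank-order prizes force full disclosure in this way. With $k$ equal prizes the condition is $n>2k$. For $n<2k$, symmetric equilibria of identical senders disclose a bounded amount of variance, however large $K$ is.
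\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D82; D83

\newpage

\section{Introduction}

Imagine a buyer who must choose among $n$ manufacturers. Each product has many components, and its quality is the total quality of those components. Every manufacturer decides how each of his components will be tested. A test may measure the component perfectly, report only a pass or a fail, say nothing, or do anything in between. The buyer reads all the reports and takes the product with the highest expected quality. How many manufacturers must compete before she learns everything?

For a product with one component, good or bad, Hulko and Whitmeyer \cite{HW} show that no finite number will do. Each manufacturer in effect picks a random variable on $[0,1]$ with a given mean. The variable with the greatest variance, which corresponds to full disclosure, appears in symmetric equilibrium only in the limit $n\to\infty$. It is natural to expect that a complicated product makes matters worse, since it offers more places to hide bad news. We show that when there are many components, tested separately, three manufacturers can be enough.

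In our game each player's quality is the sum of $K$ independent attributes in $[0,1]$, and prizes are awarded by the rank of posterior expected quality. We hold $n$ fixed and take $K$ large. We obtain the following results.

\begin{enumerate}[label=\textbf{\arabic*})]
\item Suppose there is one winner and $n\ge3$. Let the priors, which may differ across players and attributes, have densities of uniformly bounded variation. Let expected qualities differ by at most a small multiple of $\sqrt K$. Then for every sufficiently large $K$, \emph{exact} full disclosure is a strict equilibrium and there is no other, whether asymmetric, mixed or coarse correlated (Theorem \ref{thm:main}). If we allow atoms and assume only that the attributes' variances are bounded below, the expected concealed variance is $O(\log K)$, out of a total of order $K$ (Theorem \ref{thm:atoms}).

\item Suppose $n=2$ and all attributes have the same prior, with mean $\mu$. Then equilibrium tests converge on average to a single rule (Theorem \ref{thm:two}). It reveals values below a cutoff and pools those above it. The cutoff lies twice as far below $\mu$ as the mean of the pool lies above $\mu$. Under the uniform prior, the best three quarters of the values all receive the same report.

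\item The first result extends to an explicit class of prize schedules, and its exact form holds for no others (Proposition \ref{prop:nec}). With $k$ equal prizes, that class is given by $n>2k$. If $n<2k$ and the players are identical, the variance \emph{disclosed} in any symmetric equilibrium is bounded independently of $K$ (Theorem \ref{thm:collapse}).
\end{enumerate}

Thus a buyer who faces three similar sellers of a complex product learns everything if she wants one of them. If she wants two, then in symmetric equilibrium she learns almost nothing.

\subsection{Applications and Discussion}

Whether competition makes interested parties reveal what they know is a basic question in information design \cite{GK17}. When all senders can test the same state, opposed interests typically do force full revelation \cite{RC}. A seller, however, can usually test only his own product, and a school grades only its own students. Boleslavsky and Cotton \cite{BC} study two such schools. Hulko and Whitmeyer \cite{HW} and Au and Kawai \cite{AK} treat $n$ symmetric senders and obtain full disclosure as $n\to\infty$. For a continuous prior $G$ on an interval, Hwang, Kim and Boleslavsky \cite{HKB} characterize the symmetric equilibrium; it is fully revealing when $G^{n-1}$ is convex. Du, Tang, Wang and Zhang \cite{DTWZ} give existence results and equilibrium conditions for asymmetric senders. Banerjee, Munagala, Shen and Wang \cite{BMSW} bound the buyer's loss by a constant factor, and Whitmeyer \cite{W} studies costly choices of distribution.

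In this literature on own-product disclosure, a sender designs one unrestricted test of his overall quality. In practice a transcript lists a grade for each course, and an inspection report has a line for each part. The difference is decisive. For identical players with the priors of Theorem \ref{thm:main}, unrestricted tests do not yield full disclosure for \emph{any} $n$ (Proposition \ref{prop:bundle}), whereas separate tests yield it for $n=3$. Jia, Wang and Xu \cite{JWX} study the restriction to coordinate-by-coordinate signals for a single designer, without competition.

The model has a second reading. Manufacturers choose a distribution of quality with a given mean, as in \cite{HW}, but the buyer samples $K$ items from each and compares the totals. This is the $K$-sample procedure of Osborne and Rubinstein \cite{OR}, whose one-sample version underlies Spiegler's model of obfuscation \cite{S}. It is also a contest between dice, in the spirit of \cite{HWdice}, in which each die is rolled $K$ times.

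Two known ideas guide the analysis. Gaba, Tsetlin and Winkler \cite{GTW} show, for symmetric performance distributions, that contestants prefer risk when fewer than half of them win and safety when more than half do. Lemma \ref{lem:gauss} is a version of their principle for general prizes. Buhler, Gamst, Graham and Hales \cite{BGGH} explain how the third moment and a lattice term decide which of two given dice wins after many rolls. We also borrow the convex certificate of Dworczak and Martini \cite{DM}, the optimality of upper censorship for S-shaped objectives \cite{KMZ}, and Reny's approach to existence \cite{R}.

These ideas do not by themselves give exact disclosure. The normal approximation has an error of order $K^{-1/2}$. Concealing an entire attribute costs only order $K^{-1}$, and blurring it slightly costs arbitrarily little. Moreover, players can round their reports, creating atoms and ties that the normal approximation does not see. Our main step is an inequality, valid at every strategy profile, in which all such errors are small \emph{relative to the amount concealed}.

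\subsection{Formulating the Problem}

There are $n\ge2$ players and $K\ge1$ attributes. Attribute $\ell$ of player $i$ is a random variable $\theta_{i\ell}\in[0,1]$ with prior $P_{i\ell}$. All attributes are independent, and the quality of player $i$ is $S_i=\sum_\ell\theta_{i\ell}$. The players are \emph{identical} if $P_{i\ell}$ does not depend on $i$. We use the same symbol for a distribution and its cdf.

\begin{definition}
A \emph{pure strategy} for player $i$ is a list $(F_{i1},\dots,F_{iK})$ in which $F_{i\ell}$ is a mean-preserving contraction of $P_{i\ell}$.
\end{definition}

These are exactly the distributions of posterior means that tests can generate \cite{GK16}. So we may take $X_{i\ell}\sim F_{i\ell}$ with $\E[\theta_{i\ell}\mid X_{i\ell}]=X_{i\ell}$, the pairs $(\theta_{i\ell},X_{i\ell})$ being independent. The buyer sees the tests and their results, and ranks the players by their \emph{scores} $T_i=\sum_\ell X_{i\ell}$. We denote a pure strategy by its score, so that $S_i$ stands for full disclosure. The \emph{concealed variance} is
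\[
\delta_{i\ell}=\E(\theta_{i\ell}-X_{i\ell})^2,\qquad
\delta_i=\sum_\ell\delta_{i\ell}=\Var S_i-\Var T_i,\qquad \delta=\sum_i\delta_i .
\]
Thus $\delta_i=0$ if and only if player $i$ discloses fully.

The player ranked $r$th receives $v_r$, where $v_1\ge\dots\ge v_n$ and $v_1>v_n$. Ties are broken uniformly. We write $u_i$ for the expected prize of player $i$ at a profile of independent scores. These payoffs always sum to $V=\sum_rv_r$. The game has \emph{$k$ winners}, $1\le k<n$, if the first $k$ prizes are $1$ and the others are $0$.

An \emph{$\eta$-equilibrium} is a distribution over pure profiles under which no player gains more than $\eta$ by switching in advance to a fixed pure strategy. For $\eta=0$ this is a \emph{coarse correlated equilibrium}. Every Nash equilibrium, pure or mixed, is one.

\begin{definition}
Let $\beta_r$ be the number of heads in $r-1$ fair coin tosses, and put
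\[
p_r=\tfrac12\,\E\big[v_{1+\beta_r}+v_{n-\beta_r}\big],\qquad r=1,\dots,n.
\]
The prizes are \emph{top-heavy} if $p_1\ge\dots\ge p_n$ and $p_1>p_n$. They are \emph{bottom-heavy} if $p_1\le\dots\le p_n$ and $p_1<p_n$.
\end{definition}

We use three conditions on the priors, each only where stated.
\begin{itemize}[leftmargin=3.5em]
\item[$(\mathrm V_b)$] Every prior has variance at least $b>0$.
\item[$(\mathrm R_B)$] Every prior has a density whose total variation on $\mathbb R$ is at most $B$.
\item[$(\mathrm M_\varepsilon)$] $|\E S_i-\E S_j|\le\varepsilon\sqrt K$ for all $i,j$.
\end{itemize}
Under $(\mathrm R_B)$ the densities are bounded by $B$, so $(\mathrm V_b)$ holds with $b=1/(12B^2)$.

\begin{remark}\label{rem:unif}
If $P$ has mean $\mu$ and variance at least $b$, the uniform distribution on $[\mu-b/2,\mu+b/2]$ is a contraction of $P$. Indeed, reporting whether $\theta>\mu$ gives two posterior means, each at distance at least $\frac12\E|\theta-\mu|\ge b/2$ from $\mu$. Any distribution with mean $\mu$ supported between them is a further contraction.
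\end{remark}

\begin{remark}\label{rem:iid}
When $P_{i\ell}$ does not depend on $\ell$, one may require a player to use the same test on all attributes. Every result before Section \ref{sec:bundle} also holds in this variant, because the deviations in the proofs respect the requirement. With a common Bernoulli$(\mu)$ prior and one winner, we call the variant the \emph{sampling game}. In it each player chooses any distribution on $[0,1]$ with mean $\mu$, and the largest sum of $K$ draws wins. The case $K=1$ is the game of \cite{HW}.
\end{remark}

\section{The \texorpdfstring{$n$}{n}-Player Game}

We begin with three lemmata. The first is proved in Appendix \ref{app:exist}.

\begin{lemma}\label{lem:exist}
If the players are identical, a symmetric Nash equilibrium in mixed strategies exists for every $K$.
\end{lemma}

\begin{lemma}\label{lem:k}
With $k$ winners, the prizes are top-heavy if $n>2k$ and bottom-heavy if $n<2k$. If $n=2k$, then $p_r$ is constant.
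\end{lemma}

\begin{proof}
Conditioning on the last toss gives, for $r\le n-1$,
\[
p_r-p_{r+1}=2^{-r-1}\left[\binom{r-1}{k-1}-\binom{r-1}{n-1-k}\right].
\]
The two lower indices sum to $n-2\ge r-1$. The smaller of them is therefore at least as close to $(r-1)/2$, and has the weakly larger coefficient. If they differ, the comparison is strict when $r-1$ equals the smaller one.
\end{proof}

The third lemma explains the numbers $p_r$. A contest among symmetric scores is a contest among their absolute values, with prizes $p_r$. Let $Z,Z_1,\dots,Z_n$ be independent standard normal variables with cdf $\Phi$. For $s\in[0,\infty)^n$ with $s_i>0$, put $U_i(s)=u_i(s_1Z_1,\dots,s_nZ_n)$. This is continuous in $s$, since player $i$ ties with probability zero.

\begin{lemma}\label{lem:gauss}
Let $R_i=1+\#\{j\ne i:s_j|Z_j|>s_i|Z_i|\}$.
\begin{enumerate}[label=(\alph*)]
\item For any prizes, $U_i(s)=\E p_{R_i}$ and $\sum_rp_r=V$.
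\item For top-heavy prizes and $s\in(0,\infty)^n$, we have $\partial U_i/\partial s_i>0$, and $U_i$ is strictly decreasing in each $s_j$, $j\ne i$. For bottom-heavy prizes these signs are reversed.
\item Let the prizes be top-heavy, $s\in(0,\infty)^n$, $0\le\tau\le s$ and $\tau\ne s$. Then $\sum_iU_i(s_i,\tau_{-i})>V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the absolute values of the scores, and suppose $R_i=r$. If player $i$'s score is positive, he is beaten exactly by those of the $r-1$ larger scores that are positive. If it is negative, he beats exactly those that are negative. The signs are independent and fair, so he expects $p_r$. Summing over $i$ at a positive $s$ gives $\sum_rp_r=V$.

(b) Take top-heavy prizes, and let $\bar p(y)$ be the expectation of $p_{R_i}$ given $s_i|Z_i|=y$. This function does not depend on $s_i$. It has a bounded continuous derivative on $[0,\infty)$ and rises monotonically from $p_n$ to $p_1$. Hence $\partial U_i/\partial s_i=\E[|Z|\,\bar p'(s_i|Z|)]>0$. Raising $s_j$ never lowers $R_i$, and for each $r<n$ it moves $R_i$ from $r$ to $r+1$ with positive probability. For bottom-heavy prizes, replace $p$ by $-p$.

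(c) If all $\tau_i>0$, then (b) gives $\sum_iU_i(s_i,\tau_{-i})>\sum_iU_i(\tau)=V$. Suppose instead that exactly $z\ge1$ coordinates of $\tau$ vanish. A player with $\tau_i>0$ has $U_i(s_i,\tau_{-i})\ge U_i(\tau)$, and these lower bounds sum to $p_1+\dots+p_{n-z}$. For a player with $\tau_i=0$, the number $U_i(s_i,\tau_{-i})$ is an average of $p_1,\dots,p_{n-z+1}$ with positive weight on $p_1$. Hence
\[
\sum_iU_i(s_i,\tau_{-i})\ \ge\ p_1+\dots+p_{n-z}+z\,p_{n-z+1}\ \ge\ V.
\]
The first inequality is strict if $p_1>p_{n-z+1}$, and the second if $p_{n-z+1}>p_n$. At least one of these holds.
\end{proof}

The analysis now separates into three parts:
\begin{enumerate}[label=\textbf{\arabic*})]
\item top-heavy prizes, including one winner with $n\ge3$ (Sections \ref{sec:three} and \ref{sec:atoms});
\item two players (Section \ref{sec:two}); and
\item other prizes (Section \ref{sec:rank}).
\end{enumerate}
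Section \ref{sec:bundle} then relaxes the requirement of separate tests. Throughout, dependence on the prizes includes dependence on $n$. In Sections \ref{sec:three} and \ref{sec:atoms} and their appendices, $C$ denotes a constant that depends only on the prizes and on $b$ or $B$, and may change from line to line.

\subsection{\texorpdfstring{$n\ge3$}{n at least 3}}\label{sec:three}

Here is our main theorem.

\begin{theorem}\label{thm:main}
Let the prizes be top-heavy and fix $B$. There are $\varepsilon>0$ and $K_0$, depending only on the prizes and $B$, with the following property. If $K\ge K_0$ and the priors satisfy $(\mathrm R_B)$ and $(\mathrm M_\varepsilon)$, then full disclosure by every player is a strict Nash equilibrium and is the only coarse correlated equilibrium. If the players are also identical, full disclosure guarantees a player at least $V/n$, whatever the others do.
\end{theorem}

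The last assertion makes full disclosure an $n$-player counterpart of the unbeatable standard die of \cite{HWdice}.

We derive the theorem from one inequality. Section \ref{sec:atoms} needs the same inequality with a little noise $\xi_i$ added to each score, so we treat two settings together.
\begin{itemize}[leftmargin=5.5em]
\item[Setting I:] $(\mathrm R_B)$ holds, $b=1/(12B^2)$, and $\xi_i=0$.
\item[Setting II:] $(\mathrm V_b)$ holds, and the $\xi_i$ are independent of each other and of everything else, with density proportional to $(\sin(x/4)/x)^4$.
\end{itemize}
In Setting II the noise has mean zero and finite variance, and its characteristic function vanishes outside $[-1,1]$. In both settings put
\[
\hS_i=\frac{S_i+\xi_i-\E S_1}{\sqrt K},\qquad
\hT_i=\frac{T_i+\xi_i-\E S_1}{\sqrt K},\qquad
h_i=\frac{\delta_i}{K},\qquad h=\frac\delta K .
\]
Let $G_i$ and $F_i$ be the cdfs of $\hS_i$ and $\hT_i$. The common shift and scaling do not affect ranks.

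\begin{proposition}\label{prop:key}
Let the prizes be top-heavy. In either setting there are $c,\varepsilon>0$ and $K_0$, depending only on the prizes and on $B$ or $b$, such that if $K\ge K_0$ and $(\mathrm M_\varepsilon)$ holds, every pure profile satisfies
\begin{equation}\label{eq:key}
\sum_iu_i(\hS_i,\hT_{-i})\ \ge\ V+c\,h .
\end{equation}
If the players are identical, then also $u_i(\hS_i,\hT_{-i})\ge V/n+c\sum_{j\ne i}h_j$ for each $i$.
\end{proposition}

In words, the players' gains from switching unilaterally to full disclosure add up to at least a fixed multiple of the variance concealed per attribute.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use Setting I. At a profile where only player $j$ departs from full disclosure, the left side of \eqref{eq:key} equals $u_j(S)+V-u_j(T_j,S_{-j})$. So the departure costs him at least $ch_j>0$. In a coarse correlated equilibrium no player gains by switching to full disclosure, so the left side of \eqref{eq:key} has expectation at most $V$. Hence $h=0$ almost surely. The guarantee follows from the last claim of the proposition.
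\end{proof}

To prove the proposition we need two estimates. Let $\varphi_{i\ell}$ and $\chi_{i\ell}$ be the characteristic functions of $\theta_{i\ell}$ and $X_{i\ell}$. The first estimate is a standard local limit theorem, proved in Appendix \ref{app:llt}.

\begin{lemma}\label{lem:llt}
In both settings, $|\varphi_{i\ell}(t)|\le1-bt^2/3$ for $|t|\le1$. In Setting I there is $\rho=\rho(B)<1$ with $|\varphi_{i\ell}(t)|\le\rho$ for $|t|\ge1$. In either setting, with $B$ or $b$ fixed, suppose that $K\to\infty$, $\E\hS_i\to0$ and $\Var(S_i)/K\to s_i^2$. Then $G_i(x)\to\Phi(x/s_i)$ uniformly, together with the first three derivatives.
\end{lemma}

The second estimate is the crucial one. It makes no smoothness assumption on the tests.

\begin{lemma}\label{lem:L2}
In either setting, if $h_i\le b/3$ and $K\ge2$, then
\[
\int(F_i-G_i)^2\,dx\ \le\ C\,h_i\big(h_i+K^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
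Put
\[
\Delta(t)=\prod_\ell\chi_{i\ell}(t)-\prod_\ell\varphi_{i\ell}(t),\qquad
d(t)=\frac1K\sum_\ell|\chi_{i\ell}(t)-\varphi_{i\ell}(t)|.
\]
By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\int(F_i-G_i)^2dx=\frac1{2\pi\sqrt K}\int|\E e^{\ii t\xi_i}|^2\,\frac{|\Delta(t)|^2}{t^2}\,dt .
\end{equation}
Let $a\ge\max_\ell|\varphi_{i\ell}(t)|$. Expanding the first product around the second and using the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:prod}
|\Delta|\le\prod_\ell\big(a+|\chi_{i\ell}-\varphi_{i\ell}|\big)-a^K\le(a+d)^K-a^K\le Kd\,(a+d)^{K-1}.
\end{equation}

\emph{Low frequencies.} Expand $e^{\ii t\theta_{i\ell}}$ around $X_{i\ell}$. The linear term has mean zero, so $|\chi_{i\ell}-\varphi_{i\ell}|\le\delta_{i\ell}t^2/2$. Thus $d\le h_it^2/2\le bt^2/6$. Taking $a=1-bt^2/3$ in \eqref{eq:prod} yields
\begin{equation}\label{eq:low}
|\Delta(t)|\le\tfrac12Kh_i\,t^2e^{-b(K-1)t^2/6}\qquad(|t|\le1).
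\end{equation}
These frequencies contribute at most $CK^{-1/2}\cdot K^2h_i^2\cdot K^{-3/2}=Ch_i^2$ to \eqref{eq:planch}. In Setting II no other frequencies contribute, and we are done.

\emph{High frequencies.} In Setting I, take $|t|>1$ and $a=\rho$. If $d\le(1-\rho)/2$, then \eqref{eq:prod} gives $|\Delta|\le K((1+\rho)/2)^{K-1}d\le Cd$. Otherwise $|\Delta|\le2\le4d/(1-\rho)$. So $|\Delta|\le Cd$ in both cases. The Cauchy--Schwarz inequality and Plancherel's theorem now give
\begin{equation}\label{eq:high}
\int_{|t|>1}\frac{|\Delta|^2}{t^2}\,dt\le\frac CK\sum_\ell\int(P_{i\ell}-F_{i\ell})^2dx .
\end{equation}
Let $I(x)=\int_{-\infty}^x(P_{i\ell}-F_{i\ell})$. Because $F_{i\ell}$ is a contraction of $P_{i\ell}$, we have $I\ge0$ and $\int I=\delta_{i\ell}/2$. Since $P_{i\ell}$ is $B$-Lipschitz and $F_{i\ell}$ is nondecreasing, for all real $x$ and $y$,
\[
0\le I(x+y)\le I(x)+y\big(P_{i\ell}(x)-F_{i\ell}(x)\big)+By^2/2 .
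\]
Minimizing over $y$, as in Glaeser's inequality, gives $(P_{i\ell}-F_{i\ell})^2\le2BI$. Hence $\int(P_{i\ell}-F_{i\ell})^2\le B\delta_{i\ell}$, and \eqref{eq:high} is at most $Ch_i$. The high frequencies therefore contribute at most $Ch_i/\sqrt K$ to \eqref{eq:planch}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Write $\Gamma=\sum_iu_i(\hS_i,\hT_{-i})-V$, and note that $\Gamma=0$ when $h=0$. Suppose that no constants make \eqref{eq:key} true. Then there is a sequence of games and pure profiles along which
\[
K\to\infty,\qquad \E\hS_i\to0\ \text{ for all }i,\qquad h>0,\qquad\limsup\Gamma/h\le0 .
\]
Pass to a subsequence on which $\Var(S_i)/K\to s_i^2\ge b$ and $\Var(T_i)/K\to\tau_i^2\le s_i^2$. The summands are independent and bounded, so the central limit theorem gives $\hS_i\Rightarrow s_iZ_i$ and $\hT_i\Rightarrow\tau_iZ_i$.

\emph{Case 1: $\tau\ne s$.} Then $\Gamma\to\sum_iU_i(s_i,\tau_{-i})-V$, which is positive by Lemma \ref{lem:gauss}(c). Since $h$ is bounded, this is a contradiction.

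\emph{Case 2: $\tau=s$,} so that $h\to0$. Let $w(y)$ be the expected prize of a player who beats his $n-1$ rivals independently with probabilities $y\in[0,1]^{n-1}$, and otherwise loses to them. This polynomial is affine in each coordinate. As $\hS_i$ has a density,
\[
u_i(\hS_i,\hT_{-i})=\int w\big(F_{-i}(x)\big)\,G_i'(x)\,dx .
\]
Expand $w$ around $G_{-i}(x)$. The linear term in coordinate $j$ is exactly the effect of changing that coordinate alone, and the remainder is at most $C\sum_j(F_j-G_j)^2$. The densities $G_i'$ are uniformly bounded by Lemma \ref{lem:llt}. So Lemma \ref{lem:L2} gives
\begin{equation}\label{eq:expand}
u_i(\hS_i,\hT_{-i})=u_i(\hS)+\sum_{j\ne i}\big[u_i(\hT_j,\hS_{-j})-u_i(\hS)\big]+o(h).
\end{equation}
Let $L_j=u_j(\hS)-u_j(\hT_j,\hS_{-j})$ be what player $j$ loses when he alone conceals. The game is constant-sum, so this equals what the others gain. Summing \eqref{eq:expand} over $i$ therefore gives
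\begin{equation}\label{eq:Gamma}
\Gamma=\sum_jL_j+o(h).
\end{equation}

We bound $L_j$ by Lindeberg's method, revealing one attribute at a time. Put $\Psi_j(x)=w(G_{-j}(x))$ and
\[
Y_\ell=\frac1{\sqrt K}\Big(\sum_{m<\ell}\theta_{jm}+\sum_{m>\ell}X_{jm}+\xi_j-\E S_1\Big),\qquad
f_\ell(x)=\E\,\Psi_j\Big(Y_\ell+\frac x{\sqrt K}\Big).
\]
Telescoping gives $L_j=\sum_\ell\E[f_\ell(\theta_{j\ell})-f_\ell(X_{j\ell})]$.

By Lemma \ref{lem:llt}, $\Psi_j''$ converges uniformly to the second derivative of $\Psi_j^*(x)=w\big((\Phi(x/s_i))_{i\ne j}\big)$, and that second derivative is bounded and Lipschitz. Moreover, for $x\in[0,1]$,
\[
\E\big|Y_\ell+x/\sqrt K-\hS_j\big|\le\sqrt{h_j}+1/\sqrt K\to0 .
\]
Hence, uniformly in $\ell$ and $x\in[0,1]$,
\[
Kf_\ell''(x)\ \to\ \E(\Psi_j^*)''(s_jZ)=\frac1{s_j}\,\E\big[Z(\Psi_j^*)'(s_jZ)\big]=\frac1{s_j}\frac{\partial U_j}{\partial s_j}(s).
\]
The limit is positive by Lemma \ref{lem:gauss}(b). So there is $\gamma>0$ such that, far enough along the sequence, $f_\ell''\ge\gamma/K$ on $[0,1]$ for every $\ell$ and every player. Since $\E[\theta_{j\ell}\mid X_{j\ell}]=X_{j\ell}$, Taylor's theorem gives
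\[
L_j\ \ge\ \sum_\ell\frac{\gamma\,\delta_{j\ell}}{2K}=\frac{\gamma h_j}2 .
\]
By \eqref{eq:Gamma}, $\liminf\Gamma/h\ge\gamma/2$. This contradiction proves \eqref{eq:key}.

For identical players, repeat the argument with $T_i=S_i$ and $\Gamma=u_i(\hS_i,\hT_{-i})-V/n$. In Case 1 the limit of $\Gamma$ is $U_i(s_i,\tau_{-i})-U_i(s)$, which is positive by Lemma \ref{lem:gauss}(b) and continuity. In Case 2, symmetry gives $u_i(\hS)=V/n$ and makes the $j$th bracket in \eqref{eq:expand} equal to $L_j/(n-1)$. The same bound on $L_j$ completes the proof.
\end{proof}

\begin{remark}
The order $\sqrt K$ in $(\mathrm M_\varepsilon)$ cannot be improved. Take one winner, let every $S_i$ have variance $s^2K$, and let one player lead each of the others by $As\sqrt K$ in expectation. Against fully disclosing rivals, his limiting chance of losing is at least $\Phi(-A/\sqrt2)$ if he discloses fully. It is at most $(n-1)\Phi(-A)$ if he discloses nothing. For large $A$ the latter is smaller.
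\end{remark}

\subsection{Priors with Atoms}\label{sec:atoms}

Exact disclosure requires some regularity of the priors. In the sampling game, for instance, full disclosure is never an equilibrium. A player can move the lower point of his support from $0$ to a tiny $a>0$. This wins all ties except those at the top score, at a cost that vanishes with $a$. The next theorem shows that such maneuvers hide very little.

\begin{theorem}\label{thm:atoms}
Let the prizes be top-heavy and fix $b>0$. There are $\varepsilon>0$, $C$ and $K_0$, depending only on the prizes and $b$, with the following property. If $K\ge K_0$ and the priors satisfy $(\mathrm V_b)$ and $(\mathrm M_\varepsilon)$, then every $\eta$-equilibrium satisfies
\[
\E\,\delta\le C(\log K+\eta K).
\]
\end{theorem}

\begin{proof}
The details are in Appendix \ref{app:atoms}. By blurring about $\log K$ randomly chosen attributes, a player can imitate the noise of Setting II. We then apply Proposition \ref{prop:key}.
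\end{proof}

\subsection{\texorpdfstring{$n=2$}{n=2}}\label{sec:two}

With two players $p_1=p_2$, so variance gives neither an advantage and the contest is decided by the third moment. In this section all attributes of all players have the same nondegenerate prior $P$, with mean $\mu$. For a contraction $F$ of $P$, let $\kappa(F)=\int(x-\mu)^3dF(x)$.

\begin{lemma}\label{lem:skew}
There is a unique contraction $F^*$ of $P$ that minimizes $\kappa$. It reveals all values below a cutoff $x_*<\mu$. It pools all values above $x_*$, possibly with part of an atom at $x_*$, into one report with mean $m$, where
\begin{equation}\label{eq:rule}
\mu-x_*=2(m-\mu).
\end{equation}
\end{lemma}

\begin{proof}
For $q\in(0,1]$, let $m(q)$ be the mean of the top $q$ of the mass of $P$, and put $x(q)=3\mu-2m(q)\le\mu$. Both functions are continuous. The sets
\[
\{q:\Pr(\theta>x(q))\le q\}\qquad\text{and}\qquad\{q:\Pr(\theta\ge x(q))\ge q\}
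\]
are closed in $(0,1]$ and cover it. The first contains $1$. The second contains all small $q$ but does not contain $1$. So they meet at some $q<1$. Pooling the top $q$ of the mass and revealing the rest gives a posterior mean $X^*\sim F^*$ of the stated form, with $m=m(q)>\mu$ and $x_*=x(q)$.

Let $f(x)=-(x-\mu)^3$, and let $L$ be its tangent line at $m$. By \eqref{eq:rule},
\[
L(x)-f(x)=(x-m)^2(x-x_*).
\]
Thus $\psi=\max(f,L)$ equals $f$ up to $x_*$ and $L$ afterwards. It is strictly convex up to $x_*$, and its slope jumps upward there, so it is convex. For any posterior mean $X$,
\[
\E f(X)\le\E\psi(X)\le\E\psi(\theta)=\E\psi(X^*)=\E f(X^*).
\]
Equality in the first step requires that $X\le x_*$ or $X=m$. Equality in the second then requires that $\theta=X$ when $X\le x_*$, and that $\theta\ge x_*$ when $X=m$. So a minimizer agrees with $P$ below $x_*$ and puts its remaining mass on $\{x_*,m\}$. The mean determines how that mass is divided.
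\end{proof}

\begin{theorem}\label{thm:two}
Let $n=2$, or more generally let the prizes be equally spaced, and let every attribute have prior $P$. Along any sequence of coarse correlated equilibria with $K\to\infty$, and for each player $j$,
\[
\E\Big[\frac1K\sum_{\ell=1}^Kd_{\mathrm L}(F_{j\ell},F^*)\Big]\to0,
\]
where $d_{\mathrm L}$ is the L\'evy distance.
\end{theorem}

The proof needs an Edgeworth expansion that is uniform over the opponent's strategies. For independent scores write $Q(Y,T)=\Pr(Y>T)+\frac12\Pr(Y=T)$.

\begin{lemma}\label{lem:edge}
Fix a nonlattice contraction $F$ of $P$, and let $Y$ be the sum of $K$ independent draws from $F$. For a pure strategy $T_j$, put $\bar\kappa_j=K^{-1}\sum_\ell\kappa(F_{j\ell})$ and $\omega_j^2=\Var(F)+\Var(T_j)/K$. Then, uniformly in $T_j$,
\[
Q(Y,T_j)=\frac12+\frac{\bar\kappa_j-\kappa(F)}{6\,\omega_j^3\sqrt{2\pi K}}+o(K^{-1/2}).
\]
\end{lemma}

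We prove the lemma in Appendix \ref{app:edge}.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Put $\kappa^*=\kappa(F^*)$ and $\nu=\Var(F^*)>0$. Fix $\alpha\in(0,1/2)$ and let $F=(1-\alpha)F^*+\alpha N$, where $N$ is the uniform contraction of Remark \ref{rem:unif}. Then $F$ is nonlattice, $\kappa(F)=(1-\alpha)\kappa^*$, and $\nu/2\le\omega_j^2\le1$.

With equally spaced prizes, player $i$'s payoff is an increasing affine function of $\sum_{j\ne i}Q(T_i,T_j)$. These sums total $n(n-1)/2$. No player gains by using $F$ on every attribute, and adding these $n$ conditions gives $\sum_j\E[Q(Y,T_j)-\frac12]\le0$. Since $\bar\kappa_j\ge\kappa^*$,
\[
\frac{\bar\kappa_j-\kappa(F)}{\omega_j^3}\ \ge\ (\bar\kappa_j-\kappa^*)-\alpha|\kappa^*|(\nu/2)^{-3/2}.
\]
Lemma \ref{lem:edge} now yields $\limsup\sum_j\E(\bar\kappa_j-\kappa^*)\le n\alpha|\kappa^*|(\nu/2)^{-3/2}$. As $\alpha$ is arbitrary, $\E(\bar\kappa_j-\kappa^*)\to0$.

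Finally, $\kappa$ is continuous on the compact set of contractions and has a unique minimizer. So $\kappa-\kappa^*$ is bounded away from zero outside each neighborhood of $F^*$. The expected fraction of tests outside that neighborhood therefore tends to zero.
\end{proof}

If $P$ has a density, then $F^*\ne P$, so two players conceal a share of the variance that does not vanish. For the uniform prior, $x_*=1/4$ and $m=5/8$, and the limiting share is $27/64$. By Theorem \ref{thm:main}, a third competitor for a single prize reduces that share to exactly zero once $K$ is large.

We can now answer the manufacturers' question of \cite{HW} for a buyer who inspects many items.

\begin{corollary}
Consider any sequence of Nash equilibria of the sampling game, with $\mu\in(0,1)$ fixed and $K\to\infty$. If $n\ge3$, each player's draw $X$ satisfies $\E[X(1-X)]=O(K^{-1}\log K)$, so its law converges to Bernoulli$(\mu)$. If $n=2$, the limit is the same when $\mu\ge2/3$. When $n=2$ and $\mu<2/3$, the limit puts mass $1/3$ on $0$ and mass $2/3$ on $3\mu/2$.
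\end{corollary}

\begin{proof}
Here $\delta_i=K\,\E[X(1-X)]$, so Theorem \ref{thm:atoms} gives the first claim. For $n=2$, the rule \eqref{eq:rule} holds with $(x_*,m)=(3\mu-2,1)$ if $\mu\ge2/3$, and with $(x_*,m)=(0,3\mu/2)$ otherwise.
\end{proof}

\subsection{Arbitrary Ranking}\label{sec:rank}

The condition on the prizes in Theorem \ref{thm:main} is necessary as well as sufficient.

\begin{proposition}\label{prop:nec}
Suppose the prizes are not top-heavy. Then there are uniform distributions $P_1,\dots,P_n$ on intervals centered at $1/2$ such that, with $P_{i\ell}=P_i$, full disclosure fails to be a Nash equilibrium for every large $K$.
\end{proposition}

The proof is in Appendix \ref{app:nec}. By Lemma \ref{lem:k}, the conclusion of Theorem \ref{thm:main} therefore holds with $k$ winners if and only if $n\ge2k+1$. When a majority of the players win, the failure is extreme.

\begin{theorem}\label{thm:collapse}
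Let the prizes be bottom-heavy. There is a constant $C$, depending only on the prizes, such that for every $K$ and all identical players, every symmetric Nash equilibrium puts probability one on pure strategies with $\Var T_i\le C$.
\end{theorem}

\begin{proof}
Suppose not. Then there is a sequence of games and symmetric equilibria in which the essential supremum $W$ of $\Var T_i$ tends to infinity. Subtract the common mean from all scores and divide by $\sqrt W$. A pure strategy with variance $\tau^2W$, $\tau\in[0,1]$, then has characteristic function $e^{-\tau^2t^2/2}+o(1)$. For each $t$ the error is uniform over strategies, because the centered summands are at most $W^{-1/2}$ in size. Along a subsequence, the equilibrium law of $\tau$ converges to some law $\pi$ on $[0,1]$. Each rival's score then converges in distribution to $\tau Z$, with $\tau\sim\pi$ independent of $Z$.

Almost every pure strategy used in equilibrium earns $V/n$. Choose such strategies with $\tau\to1$. In the limit,
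\[
V/n=\E\,U_1(1,\tau_2,\dots,\tau_n),\qquad \tau_j\sim\pi\text{ independent}.
\]
By Lemma \ref{lem:gauss}(b) and continuity, the integrand is below $U_1(1,\dots,1)=V/n$ unless every $\tau_j=1$. So $\pi$ is the point mass at $1$. But then disclosing nothing earns, in the limit, $\E v_{1+\beta_n}=p_n>V/n$. This is a profitable deviation.
\end{proof}

In these equilibria, even the top-ranked player's expected quality exceeds the prior mean by at most $\sqrt{nC}$. Under full disclosure and $(\mathrm V_b)$, the excess is of order $\sqrt K$.

\subsection{Bundled Tests}\label{sec:bundle}

Finally, we ask how much separation of the tests is needed. Suppose each player may partition his attributes into bundles of size at most $M$, and run an independent, arbitrary test on each bundle. The score is still the posterior expected quality, and $\delta_i=\Var S_i-\Var T_i$.

\begin{proposition}\label{prop:bundle}
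\begin{enumerate}[label=(\alph*)]
\item Let the prizes be top-heavy, let expected qualities be equal, and let $(\mathrm V_b)$ hold for a fixed $b$. If $K\to\infty$ and $M/K\to0$, then $\E\delta/K\to0$ along any sequence of coarse correlated equilibria.
\item Let the players be identical, let $(\mathrm R_B)$ hold, and let $M=K\ge2$. Then full disclosure is not a Nash equilibrium, for any $n$ and any prizes.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Jensen's inequality, the posterior mean of a bundle of size $m$ has fourth central moment at most $3m^2$. These moments sum to at most $3MK=o(K^2)$, so Lyapunov's central limit theorem applies to every sequence of strategies. Let $\Gamma=\sum_iu_i(S_i,T_{-i})-V$. As in Case 1 of Proposition \ref{prop:key}, every sequence of pure profiles has a subsequence along which $\Gamma\to\sum_iU_i(s_i,\tau_{-i})-V$. This limit is nonnegative, and it is positive unless $\delta/K\to0$. Hence $\Gamma\ge-o(1)$ uniformly, and for each $\eta>0$, $\Gamma$ is eventually bounded away from zero on $\{\delta/K\ge\eta\}$. In equilibrium $\E\Gamma\le0$, so $\Pr(\delta/K\ge\eta)\to0$. Since $\delta/K$ is bounded, the claim follows.

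(b) The cdf $G$ of $S_i$ has a continuous density, which vanishes at the top of its support. So the payoff $w(G(x),\dots,G(x))$ from a score $x$ equals $v_1$ there and has derivative zero. It equals $v_n$ at the bottom of the support. Pool a small mass of qualities very near the top with qualities very near the bottom, in proportions $1-\lambda$ and $\lambda$. Per unit of mass, this earns $v_1-o(\lambda)$ in place of $v_1-\lambda(v_1-v_n)$, up to errors that vanish as the two neighborhoods shrink. For small $\lambda$ it is profitable.
\end{proof}

\section{Brief Discussion}

A player with a single test can shape the whole distribution of his score. He will not waste good news on winning by a wide margin when he could use it to cover bad news. This is why full disclosure in \cite{HW} requires infinitely many rivals. A player with many separate tests cannot make the report on one attribute depend on the value of another. His score is roughly normal, and to first order he controls only its variance.

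The prizes then determine what he does with that control. If fewer than half of the evenly matched players win, he must stand out, and he gets the most variance by revealing everything. If more than half win, he needs only to avoid standing out. In a duel variance is neutral, and he favors frequent mild good news balanced by rarer bad news. A buyer can therefore obtain full information from a few similar sellers without dictating the accuracy of any test. Under the conditions of Theorem \ref{thm:main}, it is enough that reports are itemized and that she rejects most of the sellers.

Several questions remain. Our proof gives no explicit value of $K_0$, and we do not know whether the logarithm in Theorem \ref{thm:atoms} is needed. Theorem \ref{thm:collapse} covers only symmetric equilibria. When $n=2k\ge4$, we have shown that full disclosure can fail, but we have not identified the limiting tests.

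\appendix
\section{Appendix}

We use Esseen's smoothing inequality \cite[Section XVI.3]{F} twice. Let $F$ be a cdf, and let $G$ be a differentiable function of bounded variation with $G(-\infty)=0$ and $G(\infty)=1$. If $\hat F$ and $\hat G$ are their Fourier--Stieltjes transforms, then for every $A>0$,
\begin{equation}\label{eq:esseen}\tag{A1}
\sup|F-G|\le\frac1\pi\int_{-A}^A\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+\frac{24\sup|G'|}{\pi A}.
\end{equation}

\subsection{Lemma \ref{lem:exist} Proof}\label{app:exist}

\begin{proof}
Drop the player index. Pure strategies form a compact metric space under weak convergence. So do mixed strategies $\sigma$, and the law of the score is continuous in $\sigma$. Let $\bar\theta_\ell$ be the top of the support of $P_\ell$, and put $\bar S=\sum_\ell\bar\theta_\ell$.

Let $u(T,\sigma)$ be the payoff of the pure strategy $T$ when all rivals use $\sigma$. Let $u^-(T,\sigma)\le u(T,\sigma)$ be its payoff if it loses every tie at a score below $\bar S$. Under that rule, the payoff from a score $x$ is a continuous nondecreasing function of the probability that a rival scores less than $x$. That probability is lower semicontinuous in $\sigma$. By Fatou's lemma, so is $u^-(T,\cdot)$.

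We claim that $\sup_Tu^-(T,\sigma)=\sup_Tu(T,\sigma)$. Fix $T$ and a small $\eta>0$. For each $\ell$, choose a finite set $A_\ell$ of atoms of $F_\ell$ below $\bar\theta_\ell$, such that the other atoms below $\bar\theta_\ell$ have total mass at most $\eta$. If $A_\ell$ is nonempty, modify the test as follows. With probability $1-\eta$, send the old message $X_\ell$. With probability $\eta$, send a uniformly random element of $A_\ell$ if $\theta_\ell>\max A_\ell$, and a new message otherwise. This strictly raises the posterior mean of each message in $A_\ell$, and leaves those of the other old messages unchanged.

Outside an event of probability at most $2K\eta$, all the old messages are sent, and none is an atom below $\bar\theta_\ell$ outside $A_\ell$. There are then three possibilities. The score has strictly risen; or it is unchanged and equals $\bar S$; or it is unchanged and some $X_\ell$ is not an atom of $F_\ell$. In the last case ties have probability zero. So the new strategy $T'$ satisfies $u^-(T',\sigma)\ge u(T,\sigma)-2K\eta(v_1-v_n)$, proving the claim.

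A symmetric profile pays each player $V/n$. If none is an equilibrium, the open sets $\{\sigma:u^-(T,\sigma)>V/n\}$ cover all mixed strategies. Take a finite subcover, indexed by $T^1,\dots,T^J$, and a subordinate partition of unity $\lambda_1,\dots,\lambda_J$. By Brouwer's theorem, some $\sigma$ plays each $T^j$ with probability $\lambda_j(\sigma)$. This $\sigma$ earns more than $V/n$ against itself, which is impossible.
\end{proof}

\subsection{Lemma \ref{lem:llt} Proof}\label{app:llt}

\begin{proof}
Let $\theta'$ be an independent copy of $\theta_{i\ell}$. Since $\cos x\le1-x^2/3$ on $[-1,1]$,
\[
|\varphi_{i\ell}(t)|^2=\E\cos\big(t(\theta_{i\ell}-\theta')\big)\le1-2bt^2/3\qquad(|t|\le1).
\]
This gives the first bound. In Setting I, integration by parts gives $|\varphi_{i\ell}(t)|\le B/|t|$, which is at most $1/2$ for $|t|\ge2B$. The distributions on $[0,1]$ with density at most $B$ form a weakly compact set. None has a characteristic function of modulus one at any $t\ne0$. By joint continuity, the modulus is bounded away from one on $1\le|t|\le2B$, uniformly over this set. This gives $\rho$.

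By the central limit theorem, $\hS_i\Rightarrow s_iZ$, so $G_i$ converges uniformly. The characteristic function of $\hS_i$ has modulus at most $e^{-bt^2/3}$ for $|t|\le\sqrt K$. For $|t|>\sqrt K$ it vanishes in Setting II, and has modulus at most $\rho^{K-4}(B\sqrt K/|t|)^4$ in Setting I. The integral of this last bound against $1+t^2$ over $|t|>\sqrt K$ is $O(K^{3/2}\rho^K)$. So the characteristic functions converge to $e^{-s_i^2t^2/2}$ in $L^1((1+t^2)\,dt)$. Fourier inversion gives uniform convergence of $G_i'$, $G_i''$ and $G_i'''$.
\end{proof}

\subsection{Theorem \ref{thm:atoms} Proof}\label{app:atoms}

\begin{proof}
Take the noise $\xi_i$ and the constants $c,\varepsilon$ of Setting II, and let $K$ be large. Let $N_{i\ell}$ be the uniform contraction of Remark \ref{rem:unif}. Its characteristic function has modulus at most $1-\gamma$ for $|t|\ge1$, where $\gamma=\gamma(b)>0$. Put $\lambda=(\log K)/(\gamma K)$, and let $D_i$ be the pure strategy that uses $(1-\lambda)P_{i\ell}+\lambda N_{i\ell}$ on attribute $\ell$. We show that every pure profile satisfies
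\begin{equation}\label{eq:A2}\tag{A2}
\sum_iu_i(D_i,T_{-i})\ \ge\ V+\frac c2\,h-\frac{C\log K}K .
\end{equation}
In an $\eta$-equilibrium the left side has expectation at most $V+n\eta$, so this proves the theorem.

Let $H(x)=\Pr(S_i+\xi_i>x)$. The characteristic function of $S_i+\xi_i$ has modulus at most $e^{-bKt^2/3}$. By Fourier inversion, $|H'|\le C/\sqrt K$ and $|H''|\le C/K$.

\emph{Step 1: replace $D_i$ by $S_i+\xi_i$.} The strategy $D_i$ conceals variance at most $K\lambda$. By \eqref{eq:low} and the bound $|1-\E e^{\ii t\xi_i}|\le Ct^2$, the characteristic functions of $D_i$ and $S_i+\xi_i$ differ by at most
\[
C(K\lambda+1)\,t^2e^{-b(K-1)t^2/6}\qquad(|t|\le1).
\]
For $|t|>1$ they differ by at most $(1-\lambda\gamma)^K\le1/K$. By \eqref{eq:esseen} with $A=K$, the two cdfs differ by at most $C(\log K)/K$. A player's expected prize is a bounded monotone function of his own score, so
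\[
|u_i(D_i,T_{-i})-u_i(S_i+\xi_i,T_{-i})|\le C(\log K)/K .
\]

\emph{Step 2: add noise to the rivals.} Against rival scores $x_{(1)}\ge\dots\ge x_{(n-1)}$, the score $S_i+\xi_i$ earns
\[
v_n+\sum_{r=1}^{n-1}(v_r-v_{r+1})H(x_{(r)}).
\]
Let $j(r)$ be the rival with the $r$th highest $T_j$, breaking ties by index, and put $\Xi=\max_j|\xi_j|$. The noise has mean zero and is independent of the $T_j$. So Taylor's theorem gives
\[
\big|\E H(T_{j(r)}+\xi_{j(r)})-\E H(T_{j(r)})\big|\le C/K .
\]
The $r$th highest noisy score differs from $T_{j(r)}+\xi_{j(r)}$ by at most $2\Xi$. The two coincide outside the event $\mathcal E$ that $|T_j-T_{j'}|\le2\Xi$ for two distinct rivals. Adding the noise therefore changes player $i$'s payoff by at most
\begin{equation}\label{eq:A3}\tag{A3}
\frac CK+\frac C{\sqrt K}\,\E[\Xi\,\mathbf 1_{\mathcal E}].
\end{equation}
If $h>b/2$, this is $O(K^{-1/2})$, which is at most $ch/(2n)$ for large $K$. If $h\le b/2$, then $\Var T_j\ge bK/2$ for every $j$. The Berry--Esseen theorem for independent summands bounded by one places the cdf of $T_j$ within $C/\sqrt{\Var T_j}$ of the normal cdf with the same mean and variance. Hence $\Pr(|T_j-x|\le y)\le C(1+y)/\sqrt K$ for all $x$ and all $y\ge0$. It follows that $\E[\Xi\mathbf 1_{\mathcal E}]\le C\,\E[\Xi(1+\Xi)]/\sqrt K$, so \eqref{eq:A3} is at most $C/K$.

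The two steps show that $u_i(D_i,T_{-i})\ge u_i(\hS_i,\hT_{-i})-ch/(2n)-C(\log K)/K$. Summing over $i$ and applying \eqref{eq:key} gives \eqref{eq:A2}.
\end{proof}

\subsection{Lemma \ref{lem:edge} Proof}\label{app:edge}

\begin{proof}
We follow Esseen's argument for nonlattice sums \cite[Section XVI.4]{F}, keeping track of uniformity. Constants here depend only on $F$.

The difference $Y-T_j$ is a sum of $K$ independent centered variables in $[-1,1]$. Their average variance is $\omega^2=\omega_j^2\ge\Var F>0$, and their average third moment is $\zeta=\kappa(F)-\bar\kappa_j$. Let $\varphi$ be the characteristic function of $Y-T_j$. On a fixed neighborhood of zero,
\[
\log\varphi(t)=K\big(-\omega^2t^2/2+\zeta(\ii t)^3/6+O(t^4)\big),
\]
with an absolute implied constant. Put $\hat G(t)=e^{-K\omega^2t^2/2}\big(1+K\zeta(\ii t)^3/6\big)$. It follows that for some $t_0>0$ depending only on $F$,
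\[
|\varphi(t)-\hat G(t)|\le C(Kt^4+K^2t^6)\,e^{-K\omega^2t^2/4}\qquad(|t|\le t_0).
\]
The function $\hat G$ is the transform of
\[
G(x)=\Phi(y)+\frac{\zeta\,(1-y^2)\,\Phi'(y)}{6\,\omega^3\sqrt K},\qquad y=\frac x{\omega\sqrt K},
\]
and $|G'|\le C/\sqrt K$.

Apply \eqref{eq:esseen} with a fixed $A>t_0$. The range $|t|\le t_0$ contributes $O(1/K)$. On $t_0\le|t|\le A$, the characteristic function of $F$ has modulus at most some $\rho_A<1$, so $|\varphi|\le\rho_A^K$ whatever $T_j$ is. The function $\hat G$ is also exponentially small there. Thus
\[
\limsup_{K\to\infty}\ \sqrt K\,\sup_{T_j}\,\sup_x|\Pr(Y-T_j\le x)-G(x)|\le C/A .
\]
As $A$ is arbitrary, the left side is zero. Since $G$ is continuous, the same holds for $\Pr(Y-T_j<x)$. Hence $Q(Y,T_j)=1-G(0)+o(K^{-1/2})$ uniformly, which is the claim.
\end{proof}

\subsection{Proposition \ref{prop:nec} Proof}\label{app:nec}

\begin{proof}
Let $P_i$ be uniform with mean $1/2$ and standard deviation $s_i$. Either $p_r<p_{r+1}$ for some $r$, or $p$ is constant.

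In the first case take $s_i=\eta^i$ with $\eta$ small. By Lemma \ref{lem:gauss}(a), $U_r(s)\to p_r$ as $\eta\to0$. Let player $r$ instead reveal each attribute independently with probability $\eta^3$, and otherwise report nothing. His standard deviation per attribute becomes $\eta^{r+3/2}$, and $U_r(\eta^{r+3/2},s_{-r})\to p_{r+1}$. For a fixed small $\eta$, the central limit theorem shows that this deviation is profitable for all large $K$.

In the second case let $P_1$ be uniform on $[0,1]$, and let $s_j=\eta$ for $j\ge2$. Use the notation of Setting I, and put $\Psi=w(G_{-1})$. Let $Y$ be the centered sum of $K-1$ attributes of player $1$, divided by $\sqrt K$. If everything else is disclosed, his payoff from the report $1/2+x$ on the remaining attribute is
\[
f(x)=\E\,\Psi(Y+x/\sqrt K),\qquad|x|\le1/2 .
\]
Suppose $f''<0$ on some interval. Then pooling that interval is profitable. So is pooling it on every attribute with a small independent probability, since the derivative of the payoff in that probability is positive at zero. Equilibrium therefore requires $f$ to be convex.

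The rivals' scores are symmetric and atomless, so the sign argument of Lemma \ref{lem:gauss}(a) gives $\Psi(y)+\Psi(-y)=2p_1$. As $Y$ is symmetric, $f(x)+f(-x)=2p_1$ as well. A convex function with this property is affine, so equilibrium requires $f'''(0)=0$.

Now let $g$ be the density of $s_1Z$, and put $\Psi^*(x)=w(\Phi(x/\eta),\dots,\Phi(x/\eta))$. By Lemma \ref{lem:llt} and integration by parts,
\[
K^{3/2}f'''(0)\ \to\ \E(\Psi^*)'''(s_1Z)=\int g''\,d\Psi^* .
\]
As $\eta\to0$, the last integral tends to $(v_1-v_n)\,g''(0)<0$. So for a fixed small $\eta$ and all large $K$ we have $f'''(0)\ne0$, and full disclosure is not an equilibrium.
\end{proof}

\end{document}
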